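# Collective schedules: the price of length reduction monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collective scheduling rule turns the preferred schedules of voters into one schedule of $n$ tasks. It fulfills *length reduction monotonicity* (LRM) if shortening a task never makes this task start later. Durand and Pascual conjectured that the total tardiness rule and the PTA Kemeny rule fulfill LRM. We disprove both conjectures, and we show that LRM is incompatible even with approximating total tardiness. Every rule that fulfills it has worst-case ratio $\Omega(n^{1/4})$, and $\Omega(n^{1/7})$ with only two voters. This holds whatever the running time, and also for randomized rules that fulfill LRM in expectation. The same method gives $\Omega(n^{1/3})$ for the classical single-machine total tardiness problem with fixed due dates. On the positive side, we give a polynomial-time rule that fulfills LRM, is PTA Condorcet consistent, and has ratio at most $(\sqrt n+1)^2$. This is asymptotically optimal among PTA Condorcet consistent rules, whose best ratio is exactly $n-1$ for $n\ge3$.

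## 1 Introduction

We consider a group of voters who must agree on the order of shared tasks of different lengths. The tasks may be, for instance, public works that a city carries out one at a time. Each voter submits a schedule, and a rule returns a collective one. When all tasks are wanted as early as possible, the usual measure of quality is the *total tardiness*: the sum, over voters and tasks, of the delay of the task with respect to the voter's schedule.

A good rule has to take lengths into account, and so it has to react sensibly when a length changes. If the team in charge of a project finds a way to do it faster, the project should not be postponed as a result. Equivalently, the team should not obtain an earlier start by overstating the length of its project. Durand and Pascual [5] introduced this requirement under the name of *length reduction monotonicity* (LRM).

They recommend two rules for this setting: the $\Sigma T$ rule, which minimizes total tardiness, and the PTA Kemeny rule, where PTA means "processing time aware". Neither rule violated LRM in their experiments, and they conjectured that both fulfill it. Behind the conjecture lies a broader question: can *any* rule fulfill LRM and keep total tardiness close to its minimum? We show that none can.

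**Related work.** Pascual, Rzadca and Skowron [9] introduced collective schedules, the $\Sigma T$ rule and PTA Condorcet consistency. They showed that unanimity excludes any constant approximation of total tardiness. Durand and Pascual [5] proved the same for neutrality and for distance minimization, and showed that the total deviation rule violates LRM. Durand [4] later studied the complexity of that rule with few voters. Each of these impossibility proofs uses one or two instances. Our lower bound averages over exponentially many.

LRM is modelled on discount monotonicity in participatory budgeting [10]; see [12] for recent work on that axiom. It is also a form of truthfulness for selfish tasks that can overstate their lengths, which Angel, Bampis and Pascual [1] studied for the makespan on parallel machines. Polynomial lower bounds for truthful scheduling are known on unrelated machines [3]. There, the agents are machines and each reports many numbers, whereas here there is one machine and one number per task. Averaging a monotonicity constraint over random instances is an idea used for cost sharing by Immorlica, Mahdian and Mirrokni [6].

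**Our contribution and map of the paper.**

- Section 2 gives the definitions and compares total tardiness with the PTA Kemeny score.
- Section 3 disproves the two conjectures. It also shows that, for $n\ge 3$, the best tardiness ratio of a PTA Condorcet consistent rule is exactly $n-1$.
- Section 4 contains the main result. Every rule that fulfills LRM, even in expectation, has ratio $\Omega(n^{1/4})$, and $\Omega(n^{1/7})$ with two voters (Theorem 1). For the classical problem $1\|\sum T_j$, which has a fully polynomial approximation scheme [7], the bound is $\Omega(n^{1/3})$ (Theorem 2).
- Section 5 gives a polynomial-time, PTA Condorcet consistent rule that fulfills LRM and has ratio at most $(\sqrt n+1)^2$ (Theorem 3). It also gives a rule that combines LRM and reinforcement, with ratio at most $n(n-1)/2$.

## 2 Preliminaries

**Definition of the problem and notations.** An instance consists of $n$ tasks with positive rational lengths $p_i$, and a profile $P=(V_1,\dots,V_v)$ of schedules. A schedule is an order of the tasks, executed from time 0 without idle time. We write $C_i(S)$ for the completion time of $i$ in $S$, and $d_{i,k}=C_i(V_k)$ for the due date that voter $k$ gives to $i$. The total length of a set $Q$ of tasks is $p(Q)$. We use $[m]=\{1,\dots,m\}$ and $x^+=\max(x,0)$.

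Given schedules $S$ and $V$, task $b$ *overtakes* task $a$ if $b$ is before $a$ in $S$ and after $a$ in $V$. Define

$$T(S,V)=\sum_i \bigl(C_i(S)-C_i(V)\bigr)^+,\qquad K(S,V)=\sum_{(a,b):\ b\text{ overtakes }a}p_b .$$

Let $W(S,V)$ be the total length of the tasks that overtake at least one task. Summing over voters gives $T(S,P)$, $K(S,P)$ and $W(S,P)$. The **$\Sigma T$ rule** minimizes $T(S,P)$, and we denote this minimum by $T^*$. The **PTA Kemeny rule** minimizes $K(S,P)$.

A rule returns one schedule per instance, and a randomized rule returns a distribution over schedules. A rule is *$\alpha$-approximate* on an instance if $\mathbb E\,T(S,P)\le\alpha T^*$. Its *ratio* is the least such $\alpha$ that is valid for all instances with at most $n$ tasks.

**Axioms.**

**Definition 1 (LRM [5]).** A rule fulfills *LRM* if reducing the length of a task, while keeping the other lengths and the voters' orders fixed, never increases the starting time of this task. A randomized rule fulfills *LRM in expectation* if this holds for the expected starting time.

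Let $v_{ab}$ be the number of voters who put $a$ before $b$. The *PTA graph* has an arc $a\to b$ whenever $p_bv_{ab}\ge p_av_{ba}$, that is, whenever $v_{ab}\ge \frac{p_a}{p_a+p_b}v$. Any two tasks are joined by at least one arc.

**Definition 2 (PTA Condorcet consistency and reinforcement [9]).** A rule is *PTA Condorcet consistent* if it returns the schedule that respects all arcs of the PTA graph whenever there is one. It fulfills *reinforcement* if, whenever it returns the same schedule for two disjoint sets of voters, it returns this schedule for their union.

**Lemma 1.** *For all schedules $S$ and $V$,*

$$W(S,V)\le T(S,V)\le K(S,V)\le (n-1)\,W(S,V).$$

*Moreover, a task that completes earlier in $S$ than in $V$ overtakes some task.*

*Proof.* The difference $C_a(S)-C_a(V)$ is the total length of the tasks that overtake $a$, minus the total length of those that $a$ overtakes. This gives $T\le K$ and the last claim. The bound $K\le(n-1)W$ is immediate.

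Suppose that $b$ overtakes some task. Among the tasks that follow $b$ in $S$, let $a$ be the first in $V$. Then $b$ overtakes $a$, and $a$ overtakes no task. The tardiness of such a task $a$ equals the total length of the tasks that overtake it. Each term of $W$ is therefore counted at least once in $T$. ∎

## 3 Axiomatic properties of the two rules

### 3.1 Length reduction monotonicity.

**Proposition 1.** *The $\Sigma T$ rule violates LRM with three tasks, however ties are broken.*

*Proof.* Let $p_a=30$, $p_b=31$ and $p_t\in\{50,52\}$. Three voters choose $(a,t,b)$, two choose $(b,t,a)$, and three choose $(t,b,a)$. The total tardiness of each schedule is as follows.

| $(a,t,b)$ | $(b,t,a)$ | $(t,b,a)$ | $(t,a,b)$ | $(a,b,t)$ | $(b,a,t)$ |
|---|---|---|---|---|---|
| $240+2p_t$ | $189+3p_t$ | $93+5p_t$ | $150+5p_t$ | $396$ | $429$ |

For $p_t=52$, the unique optimum is $(a,t,b)$, and $t$ starts at time 30. For $p_t=50$, it is $(b,t,a)$, and $t$ starts at time 31. ∎

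**Proposition 2.** *The PTA Kemeny rule violates LRM with five tasks, however ties are broken.*

*Proof.* Consider the following weighted arcs on the tasks $1,\dots,5$:

- weight 5: $2\to3$, $3\to4$, $1\to4$, $2\to5$;
- weight 2: $1\to2$, $4\to5$, $5\to1$;
- weight 1: $3\to1$, $5\to3$.

We use McGarvey's construction [8]. For each unit of weight on an arc $a\to b$, create two voters $(a,b,x,y,z)$ and $(z,y,x,a,b)$, where $x,y,z$ are the other tasks. There are 56 voters, and an arc $a\to b$ of weight $w$ has $v_{ab}=28+w$ and $v_{ba}=28-w$. If all lengths equal $M$, the score of a schedule is a constant plus $2M$ times the weight of the arcs that it violates.

The schedules $S=(1,2,3,4,5)$ and $S'=(2,5,3,1,4)$ both violate weight 4. Conversely, consider a schedule that violates weight at most 4. It respects the arcs of weight 5, and there are two cases.

- If 5 precedes 1, the schedule contains $2,5,1,4$ in this order, and violates $1\to2$ and $4\to5$. It must then respect $5\to3$ and $3\to1$, so it is $S'$.
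- If 1 precedes 5, the schedule violates $5\to1$. It also violates an arc in each of the cycles $1\to2\to3\to1$ and $3\to4\to5\to3$. These must be exactly the arcs of weight 1, so the schedule is $S$.

Hence, if $M$ is large enough and all lengths are within 43 of $M$, only $S$ and $S'$ can be optimal. They differ on the pairs $\{1,2\}$, $\{1,3\}$, $\{1,5\}$, $\{3,5\}$ and $\{4,5\}$, which gives

$$K(S,P)-K(S',P)=85p_1-30p_2+2p_3+26p_4-83p_5 .$$

Set $p_1=M+1$ and $p_2=p_4=p_5=M$. For $p_3=M$, the difference is 85, so the rule returns $S'$ and task 3 starts at time $2M$. For $p_3=M-43$, the difference is $-1$, so the rule returns $S$ and task 3 starts at time $2M+1$. ∎

### 3.2 PTA Condorcet consistency and tardiness.

**Proposition 3.** *For $n\ge3$, every PTA Condorcet consistent rule has ratio at least $n-1$. The PTA Kemeny rule has ratio exactly $n-1$.*

*Proof.* Take two tasks $a,b$ of integer length $M\ge3$, and a sequence $U$ of $n-2$ unit tasks. Let $M-1$ voters choose $(a,U,b)$, and let one voter choose $(b,U,a)$.

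The schedule $(U,a,b)$ respects all arcs of the PTA graph. Its total tardiness is $(M-1)(n-2)+(M+n-2)=M(n-1)$, whereas that of $(a,U,b)$ is $M+n-2$. The quotient tends to $n-1$ as $M$ grows.

The PTA Kemeny rule is PTA Condorcet consistent [5]. If it returns $S$, and $S^*$ minimizes total tardiness, then Lemma 1 gives

$$T(S,P)\le K(S,P)\le K(S^*,P)\le(n-1)T^*.\qquad ∎$$

## 4 Incompatibility between LRM and low tardiness

**Theorem 1.** *Every randomized rule that fulfills LRM in expectation has ratio $\Omega(n^{1/4})$. On instances with two voters, its ratio is $\Omega(n^{1/7})$. The implied constants do not depend on the rule.*

The instances contain a very long task $z$, and tasks $t_1,\dots,t_m$ of length 1 or 2. When half of the $t_i$ have length 2, a good schedule puts most of the $t_i$ after $z$. When slightly more have length 2, it puts most of them before $z$. In between, the set of those placed before $z$ must be close to a prefix of $t_1,\dots,t_m$, so it cannot favor the short ones. We show that LRM prevents such a set from growing quickly.

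### 4.1 Two lemmas.

For $B,R\subseteq[m]$, define

$$\operatorname{disc}(B)=\max_{0\le i\le m}\Bigl|\,|B\cap[i]|-\frac{i|B|}{m}\Bigr|,\qquad \operatorname{dev}(R)=\bigl|R\setminus[\,|R|\,]\bigr| .$$

Thus $\operatorname{dev}(R)$ is the number of exchanges needed to turn $R$ into a prefix of $[m]$.

**Lemma 2.** *Let $m$ be even.*

*(a) If $B$ is uniform among the subsets of $[m]$ of a given size, then $\mathbb E\operatorname{disc}(B)\le2\sqrt m$.*

*(b) Let $\kappa\le m/4$ be a positive integer. Suppose that a random set $R_B\subseteq[m]$ is given for each $B\subseteq[m]$ with $m/2\le|B|\le m/2+\kappa$. Write $\mathbb E_s$ for the expectation over a uniform $B$ of size $s$ and over $R_B$. Assume that, throughout this range of sizes,*

$$\Pr[i\in R_{B\cup\{i\}}]\le\Pr[i\in R_B]+\frac1m\quad\text{for all } i\notin B, \tag{1}$$

*and $\mathbb E_s\operatorname{dev}(R_B)\le w$. Then $\rho_s=\mathbb E_s|R_B|/m$ satisfies*

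$$\rho_{m/2+\kappa}-\rho_{m/2}\le\frac{\kappa\,(6w+13\sqrt m)}{m}.$$

*Proof.* (a) Let $s=|B|$ and $X_i=|B\cap[i]|-is/m$. For $i<m$,

$$\mathbb E\bigl[X_{i+1}\mid B\cap[i]\bigr]=X_i-\frac{X_i}{m-i}.$$

So $X_i/(m-i)$ is a martingale for $0\le i\le m/2$. The variance of the hypergeometric distribution gives $\mathbb EX_{m/2}^2\le m/8$. By Doob's $L^2$ inequality,

$$\mathbb E\max_{i\le m/2}X_i^2\le m^2\cdot4\cdot\frac{m/8}{(m/2)^2}=2m .$$

Reversing $[m]$ gives the same bound for $i\ge m/2$. Hence $\mathbb E\operatorname{disc}(B)^2\le4m$, which proves (a).

(b) We have

$$|R\cap B|-\frac sm|R|=\sum_{i\in R}\Bigl(\mathbf 1_{i\in B}-\frac sm\Bigr).$$

If $R$ is a prefix, this sum has absolute value at most $\operatorname{disc}(B)$. Exchanging one element of $R$ changes it by at most 1. Therefore $\Delta_s=\mathbb E_s\bigl[|R_B\cap B|-\frac sm|R_B|\bigr]$ satisfies $|\Delta_s|\le w+2\sqrt m$.

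Choose $B$ uniformly of size $s$, and then $i$ uniformly outside $B$. The set $B\cup\{i\}$ is uniform of size $s+1$, and $i$ is a uniform element of it. Averaging (1) thus gives

$$\frac{\mathbb E_{s+1}|R_B\cap B|}{s+1}\le\frac{\mathbb E_s|R_B\setminus B|}{m-s}+\frac1m,$$

which can be rewritten as

$$\rho_{s+1}+\frac{\Delta_{s+1}}{s+1}\le\rho_s-\frac{\Delta_s}{m-s}+\frac1m .$$

Since $s+1\ge m/2$ and $m-s\ge m/4$, we obtain $\rho_{s+1}-\rho_s\le(6w+12\sqrt m+1)/m$. Summing over the $\kappa$ values of $s$ completes the proof. ∎

The second lemma holds for arbitrary due dates, one per task.

**Lemma 3.** *Let $Q$ be a set of tasks whose due dates are at most $p(Q)+y$. Cut a schedule into a beginning and an end. Suppose that the beginning contains tasks outside $Q$ of total length at least $x$. Suppose that the end contains at least $r$ tasks of $Q$, where $r\ge0$ is an integer, and no task of $Q$ longer than 2. Then the total tardiness is at least*

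*(a) $r(x-y-2r)$;*

*(b) $(x-y)^2/4$, provided that $0\le x-y\le2r$.*

*Proof.* For $0\le j<r$, the $(j+1)$-th last task of $Q$ lies in the end. It completes at time at least $p(Q)+x-2j$. The total tardiness is thus at least $\sum_{j=0}^{r-1}(x-y-2j)^+$, which gives (a). This sum is at least $\int_0^r(x-y-2u)^+\,du$, which gives (b). ∎

If the due dates come from a schedule $V$, and $Q$ is a prefix of $V$, we can take $y=0$.

### 4.2 Proof of Theorem 1.

Let $\alpha,q,h$ be positive integers with $qh\ge40\alpha$, and set

$$\beta=\alpha h,\qquad \kappa=1536\beta,\qquad m=(112\kappa)^2\beta,\qquad Z=6hm^2 .$$

For each $B\subseteq[m]$ with $m/2\le|B|\le m/2+\kappa$, the instance $I_B$ has the following tasks:

- a task $z$ of length $Z$;
- a sequence $Y$ of $hm$ tasks of length 1;
- tasks $t_1,\dots,t_m$, where $t_i$ has length 2 if $i\in B$, and length 1 otherwise;
- a sequence $N$ of $qm$ tasks of length $1/q$;
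- a task $\ell$ of length $3m/2$.

The profile does not depend on $B$:

$$\begin{aligned} q\text{ voters choose }\ &V=(z,\ Y,\ t_1,\dots,t_m,\ N,\ \ell),\\ \text{one voter chooses }\ &V'=(z,\ Y,\ \ell,\ N,\ t_1,\dots,t_m).\end{aligned}$$

The tasks other than $z$ have total length at most $6hm=Z/m$.

Suppose that a rule fulfills LRM in expectation and is $\alpha$-approximate on every $I_B$. Let $S$ be its random output on $I_B$, and let

$$R_B=\{i:\ t_i\text{ precedes } z\text{ in }S\}.$$

We prove four facts, which together contradict Lemma 2.

*Fact 1: inequality (1) holds.*

The starting time of $t_i$ lies between $Z\cdot\mathbf 1_{i\notin R_B}$ and $Z\cdot\mathbf 1_{i\notin R_B}+Z/m$. For $i\notin B$, the instance $I_B$ is obtained from $I_{B\cup\{i\}}$ by shortening $t_i$. LRM in expectation therefore gives

$$Z\Pr[i\notin R_B]\le Z\Pr[i\notin R_{B\cup\{i\}}]+Z/m,$$

which is (1).

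*Fact 2: $\mathbb E\operatorname{dev}(R_B)\le7\sqrt{\beta m}$ for every $B$.*

If $z$ is scheduled last, it is the only late task. Hence $T^*\le(q+1)\cdot6hm\le12qhm$, and so

$$\mathbb E\,T(S,P)\le12q\beta m,\qquad \mathbb E\,T(S,V)\le12\beta m. \tag{2}$$

Cut $S$ just after $z$. Apply Lemma 3(b) to the prefix $Q=\{z\}\cup Y\cup\{t_1,\dots,t_{|R_B|}\}$ of $V$, with $r=x=\operatorname{dev}(R_B)$. This gives $T(S,V)\ge\operatorname{dev}(R_B)^2/4$. Thus $\mathbb E\operatorname{dev}(R_B)\le\sqrt{48\beta m}$.

*Fact 3: if $|B|=m/2$, then $\mathbb E|R_B|\le m/4$.*

The $t_i$ now have total length $3m/2=p_\ell$. In the schedule $V$, only $\ell$ is late, and only for the last voter, so $T^*\le5m/2$. It follows that

$$\mathbb E\,T(S,V)\le\frac{5\alpha m}{2q}\le\frac{hm}{16}.$$

We claim that $|R_B|\ge m/8$ implies $T(S,V)\ge hm/2$. If at least half of $Y$ precedes $z$, then $z$ alone is late by this amount. Otherwise, cut $S$ just after $z$, and apply Lemma 3(b) with $Q=\{z\}\cup Y$, $r=hm/2$ and $x=m/8$. This gives $T(S,V)\ge m^2/256\ge hm/2$.

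By Markov's inequality, $\Pr[|R_B|\ge m/8]\le1/8$. Hence $\mathbb E|R_B|\le m/8+m/8$.

*Fact 4: if $|B|=m/2+\kappa$, then $\mathbb E|R_B|\ge3m/4$.*

We claim that $|R_B|<7m/8$ implies $T(S,P)\ge q\kappa m/16$. Let $A=Y\cup\{t_1,\dots,t_m\}$. Under this hypothesis, more than $m/8\ge\kappa/4$ tasks of $A$ follow $z$ in $S$. Let $u$ be the $(qm/2)$-th task of $N$ in the order of $S$. We distinguish two cases.

1. *At least $\kappa/4$ tasks of $A$ follow $u$.* Cut $S$ just after the later of $z$ and $u$. Apply Lemma 3(a) with $Q=\{z\}\cup A$, $r=\kappa/4$ and $x=m/2$. We obtain
$$T(S,V)\ge\frac\kappa4\Bigl(\frac m2-\frac\kappa2\Bigr)\ge\frac{\kappa m}{16},$$
and $q$ voters incur this cost.

2. *Fewer than $\kappa/4$ tasks of $A$ follow $u$.* Then $z$ precedes $u$, and the tasks of $A$ after $u$ have total length less than $\kappa/2$. Since $p(A)=hm+3m/2+\kappa$, for each $j>qm/2$ the $j$-th task of $N$ in $S$ completes at time at least
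$$Z+hm+\frac{3m}2+\frac\kappa2+\frac jq .$$
The $j$-th task of $N$ in $V'$ completes at time $Z+hm+3m/2+j/q$. The due dates in $V'$ of any $qm/2$ tasks of $N$ sum to at most those of the last $qm/2$. Hence $T(S,V')\ge(qm/2)(\kappa/2)$.

This proves the claim. By (2) and Markov's inequality, $\Pr[|R_B|<7m/8]\le192\beta/\kappa=1/8$. Thus $\mathbb E|R_B|\ge(7/8)^2m\ge3m/4$.

*Conclusion.* Facts 3 and 4 give $\rho_{m/2+\kappa}-\rho_{m/2}\ge1/2$. Facts 1 and 2 allow us to apply Lemma 2(b) with $w=7\sqrt{\beta m}$, which gives

$$\rho_{m/2+\kappa}-\rho_{m/2}\le55\,\kappa\sqrt{\beta/m}=\frac{55}{112}<\frac12 .$$

This is a contradiction. The rule therefore fails to be $\alpha$-approximate on some instance with $q+1$ voters and

$$(q+h+1)m+2=O\bigl((q+h)\,\alpha^3h^3\bigr)$$

tasks. Taking $q=40\alpha$ and $h=1$ gives $O(\alpha^4)$ tasks. Taking $q=1$ and $h=40\alpha$ gives two voters and $O(\alpha^7)$ tasks. ∎

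**Remark.** Multiplying all lengths by $q$ makes them integers bounded by a polynomial in $n$. The proof also works with any larger value of $Z$. For deterministic rules, the theorem therefore remains true if shortening a task is allowed to multiply its starting time by a factor $\gamma\ge1$ that depends only on $n$. Indeed, when $Z>6\gamma hm^2$, a task that precedes $z$ must still precede it once shortened, and this gives Fact 1.

### 4.3 Fixed due dates.

In the classical problem $1\|\sum T_j$, each task $i$ has a single due date $d_i$, and the objective is $\sum_i(C_i-d_i)^+$. LRM and the ratio are defined as before, with the due dates kept fixed when a length changes.

**Theorem 2.** *Every randomized algorithm for $1\|\sum T_j$ that fulfills LRM in expectation has ratio $\Omega(n^{1/3})$.*

*Proof.* Let $\alpha$ be a positive perfect square, and set $\kappa=384\alpha$, $m=(292\kappa)^2\alpha$ and $Z=3m^2$. For $m/2\le|B|\le m/2+\kappa$, the instance $I_B$ has the following $2m+1=O(\alpha^3)$ tasks:

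- a task $z$ of length $Z$ and due date $Z$;
- tasks $t_1,\dots,t_m$ with lengths as before, where $t_i$ has due date $Z+3i/2+16\sqrt m$;
- a set $N$ of $m$ unit tasks, with due dates $Z+3m/2+j$ for $j\in[m]$.

Suppose that the algorithm is $\alpha$-approximate on all these instances. Define $R_B$ as before, and let $T$ be the total tardiness of the output. The tasks other than $z$ have total length at most $3m=Z/m$, so (1) holds as in Fact 1. Scheduling $z$ last costs at most $3m$, so $\mathbb ET\le3\alpha m$.

*Bounding $\operatorname{dev}(R_B)$.* Let $Q=\{z,t_1,\dots,t_{|R_B|}\}$. Since $|B|\ge m/2$, we have $p(Q)\ge Z+3|R_B|/2-\operatorname{disc}(B)$. Cut the schedule just after $z$, and take $y=\operatorname{disc}(B)+16\sqrt m$ and $r=x=\operatorname{dev}(R_B)$. Either $x<y$ or Lemma 3(b) applies, and in both cases $\operatorname{dev}(R_B)\le y+2\sqrt T$. By Lemma 2(a),

$$\mathbb E_s\operatorname{dev}(R_B)\le18\sqrt m+2\sqrt{3\alpha m}\le22\sqrt{\alpha m}.$$

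*The case $|B|=m/2$.* By Lemma 2(a), at least $7/8$ of these sets have $\operatorname{disc}(B)\le16\sqrt m$. For such a set, the schedule $(z,t_1,\dots,t_m,N)$, with $N$ in due date order, has no tardiness. The algorithm must then schedule $z$ first. Hence $\rho_{m/2}\le1/8$.

*The case $|B|=m/2+\kappa$.* Suppose that $|R_B|<7m/8$, and consider the two cases of Fact 4 with $q=1$ and $Y$ empty. In the first case, Lemma 3(a) with $y=16\sqrt m$ gives

$$T\ge\frac\kappa4\Bigl(\frac m2-16\sqrt m-\frac\kappa2\Bigr)\ge\frac{\kappa m}{16}.$$

In the second case, the $j$-th scheduled task of $N$ completes at time at least $Z+3m/2+\kappa/2+j$ for each $j>m/2$, so $T\ge\kappa m/4$. Therefore $\Pr[|R_B|<7m/8]\le48\alpha/\kappa=1/8$, and $\rho_{m/2+\kappa}\ge3/4$.

So $\rho_{m/2+\kappa}-\rho_{m/2}>1/2$. Lemma 2(b) bounds this difference by $145\kappa\sqrt{\alpha/m}=145/292<1/2$, a contradiction. ∎

## 5 Rules that fulfill LRM

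### 5.1 The Balanced Deadline rule.

We return to collective schedules. Let $c=\lceil\sqrt n\,\rceil$. For a task $i$ and a real number $x$, define

$$f_i(x)=\sum_{k}(x-d_{i,k})^+,\qquad e_i(x)=p_i\cdot|\{k:\ d_{i,k}>x\}| .$$

The first quantity is the tardiness of $i$ if it completes at time $x$. The second measures the delay that $i$ may impose on another task by being early. The *balanced deadline* of $i$ is

$$\delta_i=\min\{x:\ f_i(x)\ge c\,e_i(x)\}.$$

The function $f_i-ce_i$ is nondecreasing and right-continuous. It is negative for small $x$ and positive for large $x$. Hence $\delta_i$ exists, and $f_i(x)\ge ce_i(x)$ holds exactly when $x\ge\delta_i$.

Since any two tasks are joined by an arc, the strongly connected components of the PTA graph are linearly ordered by the arcs between them. The **Balanced Deadline (BD) rule** schedules the components in this order, as in Truchon's extended Condorcet criterion [11]. Within a component, it sorts the tasks by increasing $\delta_i$, breaking ties by task number. The deadlines are always those of the whole instance.

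**Theorem 3.** *The BD rule runs in polynomial time, is PTA Condorcet consistent and fulfills LRM. Its output $S$ satisfies*

$$T(S,P)\le K(S,P)\le(\sqrt n+1)^2\,T^* .$$

*Moreover, if $p_a\le p_b$ and all voters put $a$ before $b$, then so does $S$.*

*Proof.* The function $f_i-ce_i$ is affine between consecutive due dates of $i$. So $\delta_i$ is found by sorting and scanning these due dates, and the rule runs in polynomial time. If a schedule respects all arcs of the PTA graph, the components are single tasks and the rule returns this schedule.

*LRM.* Reduce $p_t$ by $\varepsilon$, and mark the new quantities with primes. Every due date of $t$ decreases by exactly $\varepsilon$. Thus $f'_t(x-\varepsilon)=f_t(x)$ and $e'_t(x-\varepsilon)\le e_t(x)$. For $j\ne t$, every due date decreases by at most $\varepsilon$. Thus $f'_j(x-\varepsilon)\le f_j(x)$ and $e'_j(x-\varepsilon)\ge e_j(x)$. It follows that

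$$\delta'_t\le\delta_t-\varepsilon,\qquad\delta'_j\ge\delta_j-\varepsilon .$$

So if $t$ precedes $j$ in deadline order, it still does after the reduction.

In the PTA graph, the reduction can only add arcs leaving $t$ and remove arcs entering $t$. A simple path from $t$ to $j$ therefore survives, and no new simple path from $j$ to $t$ appears.

The rule puts $t$ before $j$ exactly when $t$ reaches $j$ and, in addition, either $j$ does not reach $t$ or $t$ precedes $j$ in deadline order. We have just seen that these conditions are preserved. Hence the set of predecessors of $t$ can only shrink, and $t$ starts no later.

*Ratio.* Let $S_0$ be the schedule of all tasks in deadline order. Fix a voter $k$ and a task $a$. Every task $b$ that overtakes $a$, with respect to $S_0$ and $V_k$, has $\delta_b\le\delta_a$. If also $d_{b,k}\le\delta_b$, then $b$ runs within the interval $[d_{a,k},\delta_a]$ in $V_k$. These tasks have total length at most $(\delta_a-d_{a,k})^+$. For each of the other overtaking tasks $b$, voter $k$ is counted in $e_b(\delta_b)$. Summing over $k$ and $a$ gives

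$$K(S_0,P)\le\sum_i\bigl(f_i(\delta_i)+(n-1)e_i(\delta_i)\bigr). \tag{3}$$

Let $S^*$ minimize total tardiness, and put $x_i=C_i(S^*)$. There are two cases for each task.

- If $x_i\ge\delta_i$, then $c\,e_i(\delta_i)\le f_i(\delta_i)\le f_i(x_i)$.
- If $x_i<\delta_i$, then $e_i(\delta_i)\le e_i(x_i)$. Moreover, $f_i(x)<ce_i(x)\le ce_i(x_i)$ for $x_i\le x<\delta_i$. By continuity, $f_i(\delta_i)\le ce_i(x_i)$.

In both cases, the $i$-th term of (3) is at most

$$\Bigl(1+\frac{n-1}{c}\Bigr)f_i(x_i)+(c+n-1)\,e_i(x_i).$$

Now $\sum_if_i(x_i)=T^*$, and Lemma 1 gives $\sum_ie_i(x_i)\le W(S^*,P)\le T^*$. Therefore

$$K(S_0,P)\le\Bigl(n+c+\frac{n-1}{c}\Bigr)T^*\le(\sqrt n+1)^2\,T^* .$$

The schedules $S$ and $S_0$ differ only on pairs of tasks in different components. If $S$ puts $a$ before $b$ in such a pair, then $a\to b$ is an arc. The cost $p_av_{ba}$ of this order is then at most the cost $p_bv_{ab}$ of the opposite order. So $K(S,P)\le K(S_0,P)$, and $T(S,P)\le K(S,P)$ by Lemma 1.

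*Unanimous pairs.* Suppose that $p_a\le p_b$ and that all voters put $a$ before $b$. Then $d_{a,k}\le d_{b,k}-p_b$ for all $k$. Hence $f_a(x-p_b)\ge f_b(x)$ and $e_a(x-p_b)\le e_b(x)$, which gives $\delta_a\le\delta_b-p_b$. Since $a\to b$ is an arc, $a$ precedes $b$ in $S$. ∎

By Proposition 3, no PTA Condorcet consistent rule improves on this ratio by more than a factor $1+O(1/\sqrt n)$, even if it gives up LRM and polynomial running time.

### 5.2 Reinforcement.

LRM and a finite ratio are also compatible with reinforcement. We weight the sequential plurality rule of rank aggregation (see [2]) by the lengths. Let $U$ be the set of unscheduled tasks. The *score* of $b\in U$ is $p_b$ times the number of voters whose first task within $U$ is not $b$. The **Sequential rule** repeatedly schedules the task of lowest score, breaking ties by task number.

**Proposition 4.** *The Sequential rule fulfills LRM and reinforcement, and has ratio at most $n(n-1)/2$.*

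*Proof.* Reducing $p_t$ does not increase the scores of $t$, and leaves all other scores unchanged. The execution is thus the same until $t$ is chosen, which happens at the same step or earlier. This proves LRM.

For a fixed $U$, scores add over voters. A task chosen for two disjoint sets of voters is therefore chosen for their union. Reinforcement follows by induction on the steps.

Let $S^*$ minimize total tardiness, and let $b^*$ be the first task of $U$ in $S^*$. For each voter counted in its score, $b^*$ overtakes some task in $S^*$. Its score is thus at most $W(S^*,P)\le T^*$. The chosen task has no larger score, and it contributes at most $|U|-1$ times its score to $K(S,P)$. Summing over the steps and using $T\le K$ gives the ratio. ∎

### 5.3 Summary.

In Table 1, a star marks a result from [5, 9], and a dash means that no claim is made.

| Rule | LRM | PTA Condorcet | Reinforcement | Computation | Ratio |
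|---|---|---|---|---|---|
| $\Sigma T$ | no | no* | yes* | NP-hard* | $1$ |
| PTA Kemeny | no | yes* | yes* | NP-hard* | $n-1$ |
| BD | yes | yes | – | polynomial | $n+O(\sqrt n)$ |
| Sequential | yes | – | yes | polynomial | $\le n(n-1)/2$ |
| Any rule with LRM | yes | – | – | unrestricted | $\Omega(n^{1/4})$ |

*Table 1: Axioms and worst-case ratios for total tardiness, for $n\ge3$.*

## 6 Discussion and conclusion

Both conjectures of [5] are false, and the $\Sigma T$ rule cannot be repaired by tie-breaking, by randomization, or by accepting a constant-factor loss. Any rule under which a task never gains by being longer has a polynomially large worst-case ratio for tardiness. If PTA Condorcet consistency is already required, however, adding LRM and polynomial running time changes the best ratio only in its lower-order terms.

The exact price of LRM remains open. For collective schedules, it lies between $\Omega(n^{1/4})$ and $O(n)$. For fixed due dates, it lies between $\Omega(n^{1/3})$ and $n$, since the earliest due date order ignores lengths and minimizes the maximum tardiness. The constants in our lower bounds are large, so these bounds say little about instances with few tasks. It is also open whether a rule that fulfills LRM can approximate the PTA Kemeny score within a constant factor.
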